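# The Exact Bandwidth Range for Source Separation using Moment Constrained Gaussian Mixtures on Fine Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods for Independent Component Analysis must estimate the densities of the hidden sources together with the unmixing matrix. Eloyan and Ghosh proposed gaussian mixtures with a common bandwidth, constrained to have mean zero and variance one. This paper determines which deterministic bandwidths $\sigma_T$ make the global maximizer of their likelihood consistent as the sample size $T$ grows. We consider the noise free model with bounded source densities and ordered positive third moments. The bandwidth is bounded away from one, and the knots are symmetric and cover $[-\sqrt T,\sqrt T]$ with mesh $o(\sigma_T)$. In this setting the estimator is consistent up to scale and order for all such sources if and only if $\sigma_T\to0$ and $T\sigma_T\to\infty$. If $T\sigma_T$ is bounded and the number of sources is the order of a Hadamard matrix, smooth log-concave sources can drive the Amari error arbitrarily close to its largest possible value. If $T\sigma_T\to0$ and the sources are instead symmetric, the estimator converges to the maximizers of the expected Cauchy log-likelihood.

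**Keywords:** Amari Error; Empirical Likelihood; Inconsistency; Method of Sieves

## 1 Introduction

Independent Component Analysis (ICA) recovers independent signals from observed linear combinations of them. The noise free model is

$$X=AS, \tag{1}$$

where $A$ is a nonsingular $m\times m$ matrix, $m\ge2$, and $S=(s_1,\dots,s_m)'$ has independent components. If at most one source is gaussian, the unmixing matrix $A^{-1}$ is determined up to the scale and order of its rows (Comon, 1994). A likelihood built on prespecified source densities can select the wrong matrix (Cardoso, 1998), so semiparametric methods estimate the densities as well. Most of them need a smoothing parameter, and one would like to know which values of it are safe.

Eloyan and Ghosh (2011) removed the indeterminacies of (1) by requiring

$$E(s_j)=0,\qquad E(s_j^2)=1,\qquad 0<E(s_1^3)<\dots<E(s_m^3)<\infty. \tag{2}$$

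They modeled each density by a gaussian mixture with fixed knots and a common bandwidth, and imposed the moment restrictions on the fitted mixture. Their Theorem 3.1 states consistency when the bandwidth and the knot spacing vanish. It gives no relation between the bandwidth and the sample size, and instead takes Kullback–Leibler convergence of the fitted densities as a hypothesis.

For density estimation, gaussian mixture sieves go back at least to Geman and Hwang (1982), and rates were given by Genovese and Wasserman (2000). Results on densities cannot supply necessary conditions for ICA, since a poor density estimate may still yield the correct unmixing matrix. Chen and Bickel (2006) proved efficiency of a spline method under sufficient conditions that keep the knot spacing above $T^{-1/11}$. Fiorentini and Sentana (2023) studied consistency with a fixed number of normal components whose variances are estimated.

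The closest negative result we know is Proposition 6 of Samworth and Yuan (2012). They showed that an empirical likelihood with no smoothing, Jacobian or moment constraints has many unrelated maximizers. They also proved consistency of a log-concave likelihood. We know of no earlier necessary and sufficient bandwidth condition for consistency of a sieve likelihood in ICA.

In this paper we obtain such a condition for the likelihood of Eloyan and Ghosh when the knots are fine relative to the bandwidth. Section 2 states it. Section 3 gives the examples that make it sharp and identifies the limit under extreme undersmoothing. Section 4 presents the expansion of the likelihood behind these results. Proofs are in the appendices.

## 2 Consistency of the Constrained Mixture MLE

Call the sources *standard* if they are independent and have bounded densities, mean zero and variance one. Call them *admissible* if they also satisfy (2). Let $X_i=AS_i$, $i\ge1$, be independent copies of $X$. Write $\phi_s$ for the $N(0,s^2)$ density and $\phi=\phi_1$.

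Fix deterministic bandwidths $\sigma_T>0$ and closed knot sets $\mathcal M_T=-\mathcal M_T$. Throughout the paper we assume

$$\sup_T\sigma_T<1,\qquad \Delta_T:=\sup_{|x|\le\sqrt T}\operatorname{dist}(x,\mathcal M_T)=o(\sigma_T). \tag{3}$$

Finite grids are allowed, and so is $\mathcal M_T=\mathbb R$. Let $\mathcal G_T$ consist of the densities $Q*\phi_{\sigma_T}$ with mean zero and variance one, where $Q$ is a probability measure on $\mathcal M_T$. For $W$ with rows $w_j'$, the profile log-likelihood is

$$L_T(W)=\log|\det W|+\sum_{j=1}^m\ \sup_{g\in\mathcal G_T}\frac1T\sum_{i=1}^T\log g(w_j'X_i). \tag{4}$$

Its supremum is almost surely finite for large $T$ (Appendix B). An *approximate MLE* is an estimator satisfying $L_T(\widehat W_T)\ge\sup_WL_T(W)-o(1)$ almost surely.

Since the knots are symmetric, sign changes and a permutation make the third moments of the fitted densities nonnegative and nondecreasing without changing the likelihood. Maximizers under these further restrictions are therefore approximate MLEs.

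Let $\widehat U_T$ be $\widehat W_TA$ with its rows scaled to unit length, and let $\mathcal P$ be the set of signed permutation matrices. The estimator is *consistent* if the Frobenius distance $\operatorname{dist}(\widehat U_T,\mathcal P)$ tends to zero.

**Theorem 2.1.** *Under (3) the following are equivalent.*

*(a) $\sigma_T\to0$ and $T\sigma_T\to\infty$.*

*(b) For all admissible sources, every approximate MLE is consistent almost surely.*

*(c) For all admissible sources, some approximate MLE is consistent in probability.*

*Moreover, (a) implies almost sure consistency for all standard sources of which at most one is gaussian.*

No smoothness of the densities is needed, and $T\sigma_T$ may diverge arbitrarily slowly. The proof is in Appendix C. Since the sample moments of $S$ up to order three converge, the fully identified matrix can also be recovered.

**Corollary 2.2.** *Suppose (3) and (a) hold and the sources are admissible. Rescale, change the signs of, and reorder the rows of an approximate MLE so that the recovered sources have sample second moments one and nonnegative, nondecreasing sample third moments. The resulting matrix converges almost surely to $A^{-1}$.*

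## 3 The Estimator Outside the Consistent Range

The usual measure of separation is the Amari error

$$AE(U)=\frac1{2m}\sum_i\Big(\sum_j\frac{|u_{ij}|}{\max_k|u_{ik}|}-1\Big)+\frac1{2m}\sum_j\Big(\sum_i\frac{|u_{ij}|}{\max_k|u_{kj}|}-1\Big),$$

which lies in $[0,m-1]$. Let $\mathcal H$ be the set of orthogonal matrices that maximize $\prod_{i,j}u_{ij}^2$. Orthogonal matrices without zero entries exist, so no member of $\mathcal H$ has a zero entry.

Suppose a Hadamard matrix of order $m$ exists, as it does when $m$ is a power of two. By the arithmetic–geometric mean inequality, $\mathcal H$ then consists of the Hadamard matrices divided by $\sqrt m$. These weight all sources equally in every output and have Amari error $m-1$.

**Theorem 3.1.** *Suppose (3) holds and $T\sigma_T\le c$ for all $T$ in an infinite set $\mathbb T$. For every $\delta>0$ there are admissible sources with smooth, positive, log-concave densities, depending only on $m,c,\delta$, such that every approximate MLE satisfies*

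$$\limsup_{T\in\mathbb T}\operatorname{dist}(\widehat U_T,\mathcal H)\le\delta\quad\text{almost surely.}$$

*If a Hadamard matrix of order $m$ exists, the sources can be chosen so that $\liminf_{T\in\mathbb T}AE(\widehat U_T)\ge m-1-\delta$ almost surely.*

For such $m$ and vanishing bandwidths, the worst limiting error over admissible sources is thus $0$ when $T\sigma_T\to\infty$. It is $m-1$ when $\sigma_T\sim c/T$, however large $c$ is. The proof is in Appendix D.

To describe the cause, let $\mathcal R$ be the set of nonnegative polynomials $r$ of degree at most two with $\int r\phi=1$. For an integrable random variable $Y$, or for its law, define

$$K(Y)=\sup_{r\in\mathcal R}E\log r(Y). \tag{5}$$

This is a population version of the dual empirical likelihood criterion (Owen, 1990; compare Honda and Takemura, 2010). It turns out to be the log-likelihood lost by imposing the moment constraints.

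**Theorem 3.2.** *Suppose (3) holds, $T\sigma_T\to0$, and the sources are standard. Almost surely, uniformly on compact sets of nonsingular matrices,*

$$L_T(W)+m\log(\sqrt{2\pi}\,T\sigma_T)\to L_\infty(W):=\log|\det W|-\sum_jK(w_j'X).$$

*The distance from any approximate MLE to the set of maximizers of $L_\infty$ tends to zero almost surely. If the sources are symmetric, this set is exactly the set of maximizers of*

$$L_C(W)=\log|\det W|-\sum_jE\log\frac{1+(w_j'X)^2}{2}. \tag{6}$$

Up to a constant, (6) is the expected log-likelihood for standard Cauchy sources. The fit gains from the Jacobian by inflating $W$, and restores unit variance by giving an observation at $y$ the weight $2/(1+y^2)$. The undersmoothed method therefore acts as a fixed heavy tailed model, although every fitted density has variance one.

The other end of the range is also sharp.

**Theorem 3.3.** *Suppose (3) holds and $\sigma_T\ge\sigma_0>0$ on an infinite set $\mathbb T$. There are admissible sources with smooth, compactly supported densities for which every approximate MLE satisfies $\operatorname{dist}(\widehat U_T,\mathcal P)\ge1/(24\sqrt m)$ for all large $T\in\mathbb T$, almost surely.*

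Theorems 3.2 and 3.3 are proved in Appendices E and F.

## 4 An Expansion of the Profile Likelihood

For $y=(y_1,\dots,y_n)$, define the unconstrained maximum over all probability measures $Q$ on $\mathbb R$, and a recentered version of it, by

$$\Lambda_s(y)=\max_Q\frac1n\sum_i\log(Q*\phi_s)(y_i),\qquad \Gamma_s(y)=n\{\Lambda_s(y)+\log(\sqrt{2\pi}\,ns)\}.$$

Set $\Gamma_s(\emptyset)=0$. A maximizer exists and is supported on the convex hull of the data. Let $\lambda_T(f,s)$ be the expectation of $\Lambda_s$ for $T$ independent observations from the density $f$.

The following bound shows that the effect of one observation is local.

**Lemma 4.1.** *For $x\in\mathbb R$ put $N=\sum_i\exp\{-(x-y_i)^2/(8s^2)\}$. Then*

$$0\le\Gamma_s(y,x)-\Gamma_s(y)\le\min\{4N,\ 1+2\log(1+N)\}. \tag{7}$$

*Consequently, for bounded densities $f$ and $\tilde f$,*

$$0\le\lambda_T(f,s)+\log(\sqrt{2\pi}\,Ts)\le11\,Ts\,\|f\|_\infty, \tag{8}$$

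$$\lambda_T(f,s)-\lambda_T(\tilde f,s)\le21\,Ts\int(f-\tilde f)_+\,\{(f+\tilde f)*\phi_{2s}\}. \tag{9}$$

Replacing $(W,X)$ by $(WA,S)$ changes (4) by a constant, so from now on we take $A=I$. For a unit vector $u$, let $f_u$ be the density of $u'S$. These densities are bounded uniformly in $u$, because some $|u_j|\ge m^{-1/2}$. Write $K(f,t)=K(tY)$ when $Y$ has density $f$, and put

$$\ell_T(u,t)=\log t+\sup_{g\in\mathcal G_T}\frac1T\sum_i\log g(tu'S_i),$$

$$F_T(f,t)=\lambda_T(f,\sigma_T/t)-K(f,t),\qquad J_T(f)=\sup_{t>0}F_T(f,t).$$

If $W$ has rows $t_iu_i'$ and $U$ has rows $u_i'$, then $L_T(W)=\log|\det U|+\sum_i\ell_T(u_i,t_i)$.

**Theorem 4.2.** *Suppose (3) holds, the sources are standard, and $\sigma_T\to0$, possibly along a subsequence. Along that sequence, almost surely:*

*(i) $\ell_T(u,t)-F_T(f_u,t)\to0$ uniformly in $u$ and in $t$ in compact subsets of $(0,\infty)$;*

*(ii) $\sup_t\ell_T(u,t)-J_T(f_u)\to0$ uniformly in $u$.*

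The theorem holds however quickly $\sigma_T$ vanishes. By (ii), for any fixed $U$ with unit rows, an approximate MLE satisfies

$$\log|\det\widehat U_T|+\sum_iJ_T(f_{\hat u_i})\ge\log|\det U|+\sum_iJ_T(f_{u_i})-o(1)\quad\text{almost surely.} \tag{10}$$

The lemma and the theorem are proved in Appendices A and B.

## 5 Conclusion and Discussions

Under (3), the hypothesis of convergent fitted densities in Eloyan and Ghosh (2011) can be replaced by the condition $T\sigma_T\to\infty$ for the purpose of separating admissible sources. Neither this condition nor $\sigma_T\to0$ can be weakened. The negative results concern this likelihood and not the ICA problem itself. For instance, the estimator of Samworth and Yuan (2012) is consistent in all of our examples.

We have treated global maximizers with deterministic tuning. Data driven bandwidths, knot spacings comparable to the bandwidth, and local maxima reached by an iterative algorithm are not covered. Theorem 3.3 uses the absence of a location parameter in (4), and its proof does not apply if one is added.

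## Appendix A: Proof of Lemma 4.1 in Section 4

*Proof.* Put $k(z)=e^{-z^2/(2s^2)}$. Optimizing over the total mass shows that

$$\Gamma_s(y)=\max_\nu\Big\{\sum_{i=1}^n\log(k*\nu)(y_i)-\nu(\mathbb R)+n\Big\}, \tag{11}$$

where $\nu$ ranges over finite measures, and that a maximizer has mass $n$. Adding a unit atom at $x$ proves the lower bound in (7). It follows also that $0\le\Gamma_s(y)\le n\log n$ and that $\Gamma_s$ is nondecreasing in $s$.

For the upper bound, write $y_0=x$, let $\nu$ be optimal for $(y_0,\dots,y_n)$, and put $Z_i=(k*\nu)(y_i)$. The first order conditions (Lindsay, 1983) are

$$\sum_{i=0}^n k(y_i-\mu)/Z_i\le1\quad\text{for all }\mu,$$

with equality $\nu$-almost everywhere. Taking $\mu=y_i$ gives $Z_i\ge1$. The equality gives $\nu=\sum_i\pi_i$, where $\pi_i(d\mu)=k(y_i-\mu)\nu(d\mu)/Z_i$ is a probability measure.

Let $e_{il}=\exp\{-(y_i-y_l)^2/(8s^2)\}$. Since $k(y_i-\mu)k(y_l-\mu)\le e_{il}^2$, the Cauchy–Schwarz inequality yields

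$$(k*\pi_i)(y_l)\le\Big\{\frac1{Z_i}\int k(y_l-\mu)^2k(y_i-\mu)\,d\nu\Big\}^{1/2}\le e_{il}\sqrt{Z_l}.$$

Summing over $i$ with $l=0$ gives $Z_0\le(1+N)^2$. Using $\nu$ in (11) for the sample $y$ now gives

$$\Gamma_s(y)\ge\Gamma_s(y,x)-1-2\log(1+N).$$

If $N\ge1/2$, the loss is at most $4N$. If $N<1/2$, use instead $\nu-\pi_0$, which has mass $n$:

$$\Gamma_s(y)\ge\sum_{i=1}^n\log\{Z_i(1-e_{0i})\}\ge\Gamma_s(y,x)-\log Z_0-2N\ge\Gamma_s(y,x)-4N.$$

This proves (7).

Note that $e^{-z^2/(8s^2)}=\sqrt{8\pi}\,s\,\phi_{2s}(z)$ and $4\sqrt{8\pi}<21$. Inserting the observations one at a time gives $\Gamma_s\le4\sum_{i<l}e_{il}$, and taking expectations proves (8).

For (9), change the laws of the $T$ observations from $\tilde f$ to $f$ one at a time. Each change adds $\int(f-\tilde f)D$ to $E\Gamma_s$, where $D(x)$ is the expected increment from inserting $x$ among the other observations. By (7), $0\le D\le21\,Ts\,(f+\tilde f)*\phi_{2s}$. Summing and dividing by $T$ proves (9). □

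## Appendix B: Proof of Theorem 4.2 in Section 4

*Proof.* Write $\sigma=\sigma_T$. Steps 1–3 do not use $\sigma\to0$.

**Step 1: kernel comparisons.** For $t\ge1$, $\phi_s$ is a location mixture of $\phi_{s/t}$, and $\phi_{s/t}\le t\phi_s$. Together with a change of scale, this gives

$$0\le\Lambda_{s/t}(y)-\Lambda_s(y)\le\log t\ \ (t\ge1),\qquad \Lambda_s(ty)+\log t=\Lambda_{s/t}(y)\ \ (t>0). \tag{12}$$

If $0<\eta\le1$, $|d|\le\eta s$ and $0\le Ls\le\eta$, then

$$\max\{\phi_s(z+d),\ e^{L|z|}\phi_s(z)\}\le e^{2\eta}\phi_{(1+\eta)s}(z). \tag{13}$$

The first bound follows from $z^2/(1+\eta)^2\le(z+d)^2+d^2/(2\eta)$. The second follows from $L|z|\le\eta z^2/(4s^2)+L^2s^2/\eta$ and $\eta/2\le1-(1+\eta)^{-2}$.

Hence, if $\log\omega$ is $L$-Lipschitz and $Ls\le\eta\le1$,

$$\omega\cdot(Q*\phi_s)\le e^{2\eta}\,(\omega Q)*\phi_{(1+\eta)s}. \tag{14}$$

Let $P_y$ be the empirical law of $y$. By (14) and (12),

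$$\int\log(Q*\phi_s)\,dP_y+\int\log\omega\,dP_y\le\Lambda_s(y)+\log\int\omega\,dQ+2\eta. \tag{15}$$

**Step 2: the functional $K$.** The members of $\mathcal R$ are $r(y)=(1,y)B(1,y)'$ with $B$ positive semidefinite of trace one. Taking $r=1$ gives $K\ge0$. By Jensen's inequality, $K=0$ for laws with mean zero and variance at most one.

Let $r_0(y)=(1+y^2)/2$. Every $r\in\mathcal R$ satisfies $|dr/dy|\le2\sqrt r$. Thus $(1-\eta)r+\eta r_0$ has a $3/\sqrt\eta$-Lipschitz logarithm, and it is at least $(1-\eta)r$. So the supremum in (5) may be restricted to $r$ with Lipschitz logarithm. Moreover, with $d_1$ the Wasserstein-1 distance,

$$|K(P)-K(\tilde P)|\le-\log(1-\eta)+3\eta^{-1/2}d_1(P,\tilde P),\qquad0<\eta<1. \tag{16}$$

The supremum in (5) is attained at some $r^*$, by compactness and Fatou's lemma, since $r\le1+y^2$. Differentiating along the segment from $r^*$ to $r$, using monotone convergence, gives

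$$\int(r/r^*)\,dP\le1\quad\text{for all }r\in\mathcal R. \tag{17}$$

**Step 3: completing a mixture.** Let $M(\nu)=\int(1,\mu)'(1,\mu)\,d\nu$. Suppose measures $\nu_T$ on $\mathcal M_T$ satisfy

$$D_T:=\operatorname{diag}(1,1-\sigma^2)-M(\nu_T)\succeq\epsilon I$$

for a fixed $\epsilon>0$. We claim that, for large $T$, some $g\in\mathcal G_T$ satisfies $g\ge\nu_T*\phi_\sigma$.

It suffices to find a measure on the knots with moment matrix $D_T$. This matrix prescribes a mass, a bounded mean $a$, and a variance $v$ bounded away from zero and infinity. Two knots within $2\Delta_T$ of $a$, one on each side, carry a law with mean $a$ and variance below $v$. Two knots near $a\pm(\sqrt v+1)$ carry a law with mean $a$ and variance above $v$. A multiple of a mixture of these laws has moment matrix $D_T$.

**Step 4: the cost of the constraints.** Consider deterministic samples $y\in[-\sqrt T,\sqrt T]^T$ with $d_1(P_y,P)\to0$. We show that

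$$\sup_{g\in\mathcal G_T}\int\log g\,dP_y-\Lambda_\sigma(y)\to-K(P). \tag{18}$$

If $Q*\phi_\sigma\in\mathcal G_T$, then $\int r\,dQ\le1$ for $r\in\mathcal R$. Applying (15) to each $\omega=r$ with Lipschitz logarithm shows that the upper limit is at most $-K(P)$.

For the lower limit, put $\eta=\max(\sigma,\Delta_T/\sigma)^{1/2}$ and $s=\sigma/(1+\eta)^2$. Let $Q_T$ attain $\Lambda_s(y)$. For bounded Lipschitz $\psi$ and $a>0$, (15) with $\omega=e^{a\psi}$ and Hoeffding's lemma give

$$a\int\psi\,dP_y\le\log\int e^{a\psi}dQ_T+2\eta\le a\int\psi\,dQ_T+\tfrac12a^2\|\psi\|_\infty^2+2\eta$$

for large $T$. Let $T\to\infty$ and then $a\downarrow0$, and repeat with $-\psi$. This shows that $Q_T\to P$ weakly.

Fix $0<\epsilon<1$ and put

$$\omega(y)=\frac{1-\epsilon}{r^*(y)+\epsilon(1+y^2)}.$$

Its logarithm is Lipschitz, and $y^k\omega(y)$ is bounded for $k=0,1,2$. Obtain $\nu_T$ from $\omega Q_T$ by moving each point to a nearest knot. Then $M(\nu_T)\to M(\omega P)$, and $M(\omega P)\preceq(1-\epsilon)I$ by (17). Step 3, (13) and (14) give $g\in\mathcal G_T$ with

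$$g\ge\nu_T*\phi_\sigma\ge e^{-4\eta}\,\omega\cdot(Q_T*\phi_s).$$

Since $\Lambda_s\ge\Lambda_\sigma$, the lower limit in (18) is at least $\int\log\omega\,dP$. This tends to $-K(P)$ as $\epsilon\downarrow0$.

**Step 5: concentration.** Let $y^u=(u'S_i)_{i\le T}$. We claim that

$$\sup_u\sup_{0<s\le1}|\Lambda_s(y^u)-\lambda_T(f_u,s)|\to0\quad\text{almost surely.} \tag{19}$$

By (7), replacing one observation changes $\Gamma_s$ by at most $1+2\log T$. For fixed $(u,s)$, the inequality of McDiarmid (1989) bounds the probability of a deviation above $\epsilon$ by $2\exp\{-2T\epsilon^2/(1+2\log T)^2\}$. By the Borel–Cantelli lemma, the convergence holds on any deterministic grids of polynomial size.

Take a $T^{-4}$-net of directions and a geometric grid in $[T^{-2},1]$ with ratio at most $1+1/T$. By (12), rounding $s$ costs at most $1/T$. On the event $\max_{i\le T}|S_i|\le T$, rounding $u$ costs at most $2/T$, by (13) and (12). This event holds eventually almost surely, and it fails with probability at most $m/T$. Since $0\le\Gamma_s\le T\log T$, rounding also changes the expectation by $o(1)$.

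For $s<T^{-2}$ we have $0\le\Gamma_s\le\Gamma_{T^{-2}}$. The expectation of the last term is $o(T)$ uniformly in $u$, by (8). This proves (19).

Almost surely, $\max_{i\le T}|S_i|=o(\sqrt T)$ and the empirical law of the $S_i$ converges in $d_1$. So (18) applies to $t_Ty^{u_T}$ along any subsequence on which $u_T\to u$ and $t_T\to t\in(0,\infty)$. With (12), (16) and (19), this proves (i).

**Step 6: extreme scales.** By (12), for all $t>0$,

$$\ell_T(u,t)\le\Lambda_{\sigma/t}(y^u), \tag{20}$$

and the right side is at most $\Lambda_\sigma(y^u)$ when $t\le1$.

Let $a=1/(16\sup_u\|f_u\|_\infty)$. By the uniform law of large numbers for half-spaces, eventually at least three quarters of the $|u'S_i|$ exceed $a$, simultaneously for all $u$. The sample mean of $\log r_0(tu'S_i)$ is then at least $\frac32\log(ta)-\log2$. Using (15) with $\omega=r_0$ and $\eta=1$, and then (12), we obtain

$$\ell_T(u,t)\le\Lambda_\sigma(y^u)-\tfrac12\log t+C,\qquad t\ge1. \tag{21}$$

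Bounds (20) and (21) do not need $\sigma\to0$, and they show that $\sup_WL_T(W)$ is eventually finite.

In the same way, $F_T(f,t)\le\lambda_T(f,\sigma)$ for $t\le1$, and $F_T(f,t)\le\lambda_T(f,\sigma)-\frac12\log t+C$ for $t\ge1$. If $f$ has mean zero and variance at most one, then $F_T(f,1)=\lambda_T(f,\sigma)$. Therefore

$$J_T(f)=\max_{1\le t\le t_0}F_T(f,t), \tag{22}$$

where $t_0\ge2$ depends only on an upper bound for $f$.

After enlarging $t_0$, (19)–(21) give $\ell_T(u,t)\le F_T(f_u,1)+o(1)$ uniformly for $t\notin[1,t_0]$. Part (ii) now follows from (i). □

## Appendix C: Proof of Theorem 2.1 in Section 2

*Proof.* Clearly (b) implies (c). The compact sets $\mathcal H$ and $\mathcal P$ are disjoint, so Theorems 3.1 and 3.3 show that (c) implies (a).

Assume (a), and let the sources be standard with at most one gaussian. Write $h(f)=-\int f\log f$, which is finite for each $f_u$.

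Put $s=\sigma_T/t_0$ and divide the line into intervals of length $b=\epsilon s$. Replace a density $Q*\phi_s$ by its supremum on each interval. The resulting step function has integral at most

$$\int\sup_{|z|\le b}\phi_s(x+z)\,dx=1+2b\phi_s(0)\le1+\epsilon.$$

If $N_k$ are the interval counts, it follows that $\Lambda_s\le\sum_k(N_k/T)\log\{N_k/(Tb)\}+\epsilon$.

For a binomial $(T,p)$ variable $N$, size biasing and Jensen's inequality give $E(N\log N)\le Tp\log(1+Tp)$. Also, $x\log(x+a)$ is convex in $x\ge0$ for each $a>0$. Using (22), (12) and $K\ge0$, we obtain

$$J_T(f_u)\le\lambda_T(f_u,s)\le\int f_u\log\Big(f_u+\frac1{Tb}\Big)+\epsilon.$$

The map $u\mapsto f_u$ is continuous in $L^1$, because rotations act continuously on $L^1(\mathbb R^m)$. For fixed $a>0$, the function $x\log(x+a)$ is Lipschitz on bounded subsets of $[0,\infty)$, and eventually $1/(Tb)\le a$. Letting $T\to\infty$ and then $a,\epsilon\downarrow0$ gives

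$$\limsup J_T(f_{u_T})\le-h(f_u)\quad\text{whenever }u_T\to u.$$

For a source density $f_j$, take the mixing density $(1-\epsilon)f_j+\epsilon\phi$. The logarithms of the resulting mixtures are bounded below by $\log\epsilon-C-x^2/2$, and $f_j*\phi_{\sigma_T}\to f_j$ almost everywhere. Fatou's lemma, followed by $\epsilon\downarrow0$, gives

$$\liminf J_T(f_j)\ge\liminf\lambda_T(f_j,\sigma_T)\ge-h(f_j).$$

Apply (10) with the identity matrix on the right. Every limit point $U$ of $\widehat U_T$ is then nonsingular and satisfies

$$\sum_ih(f_{u_i})\le\sum_jh(f_j)+\log|\det U|.$$

The right side is the joint entropy of $US$, so the components of $US$ are independent. They have unit variances, so $U$ is orthogonal. An orthogonal matrix that preserves the independence of standard sources, at most one of them gaussian, is a signed permutation (Comon, 1994, Theorem 11). □

## Appendix D: Proof of Theorem 3.1 in Section 3

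*Proof.* Throughout, $T\in\mathbb T$ is large and $\sigma=\sigma_T\le c/T$. Let $\mathcal N$ be the set of symmetric densities $f\le2\phi$ with variance at most one and $d_1(f,\phi)\le\eta_0$. Here $\eta_0>0$ is a small constant depending only on $c$. These densities are bounded by one.

**Step 1: the optimal scale exceeds one by a fixed amount.** Choose $\rho\ge32c$ so large that

$$a=e^{-\rho^2/8}\quad\text{and}\quad p=\tfrac12e^{-4c\rho}$$

satisfy $a\le p/64$. For a sample $y$ of size $T$ from $f\in\mathcal N$, put $N_i=\sum_{l\ne i}\exp\{-(y_i-y_l)^2/(8\sigma^2)\}$.

Given $y_i$, no other observation lies within $\rho\sigma$ of it with probability at least $(1-2\rho\sigma)^T\ge e^{-4c\rho}$. Conditionally on this event, the other observations have densities at most two. The conditional mean of $N_i$ is therefore at most

$$2c\int_{|z|>\rho}e^{-z^2/8}dz\le16ca/\rho\le a/2.$$

Markov's inequality gives $\Pr(N_i\le a)\ge p$.

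Delete the $n_0$ observations with $N_i\le a$, and call the remaining sample $\tilde y$. By (7) and (12), for $t\ge1$,

$$\Gamma_{\sigma/t}(y)\ge\Gamma_{\sigma/t}(\tilde y)\ge\Gamma_\sigma(\tilde y)-(T-n_0)\log t\ge\Gamma_\sigma(y)-4an_0-(T-n_0)\log t.$$

Thus $\Lambda_{\sigma/t}(y)-\Lambda_\sigma(y)\ge(n_0/T)(\log t-4a)$. At $t=e^{p/4}$ we obtain

$$\lambda_T(f,\sigma/t)-\lambda_T(f,\sigma)\ge3p^2/16.$$

For $r\in\mathcal R$, the function $r\phi$ is a density, so $\int\phi_t\log(r\phi/\phi_t)\le0$. At the same $t$ this gives

$$K(\phi,t)\le(t^2-1)/2-\log t\le2(\log t)^2=p^2/8.$$

For small $\eta_0$, (16) now yields $J_T(f)\ge\lambda_T(f,\sigma)+p^2/32$. On the other hand, $F_T(f,t)\le\lambda_T(f,\sigma)+\log t$ for $t\ge1$. Hence every maximizer in (22) lies in $[e^{p^2/32},t_0]$.

For $t>1$ we have $K(\phi,t)>0$, as is seen by differentiating along $r=1-\beta+\beta y^2$ at $\beta=0$. By (16), after decreasing $\eta_0$, there is $k_0=k_0(c)>0$ such that $K(\tilde f,t)\ge k_0$ for all $\tilde f\in\mathcal N$ and $t\in[e^{p^2/32},t_0]$.

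By symmetry and concavity, $K(\tilde f,t)$ is attained at some $r=1-\beta+\beta y^2$. Jensen's inequality gives $\beta t^2\ge k_0$. So $r(tx)$ is proportional to $x^2+\gamma$ with $0\le\gamma\le\gamma_0:=1/k_0$.

Given $f,\tilde f\in\mathcal N$, use the optimal $t$ for $f$ and the optimal $r$ for $(\tilde f,t)$. We conclude that, for some $s\le\sigma$ and $\gamma\in[0,\gamma_0]$,

$$J_T(f)-J_T(\tilde f)\le\lambda_T(f,s)-\lambda_T(\tilde f,s)+\int\log(x^2+\gamma)\,(\tilde f-f)(x)\,dx. \tag{23}$$

**Step 2: removing mass from the gaussian tails.** For $R\ge1$ and $|\alpha|\le1$, let $b_\alpha$ be the density of the equal mixture of $N(\pm\alpha R,\,1-3\alpha^2/4)$. Put

$$q=(1+\epsilon)\phi-\epsilon b_1.$$

The ratio $b_1/\phi$ and its derivatives are bounded. So, for $\epsilon>0$ small in terms of $R$, $q$ is a smooth positive density whose logarithm has second derivative at most $-1/2$. Its variance is $v^2=1+\epsilon-\epsilon(R^2+1/4)\le1$.

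Let $q_u$ be the density of $\sum_ju_j\xi_j$, where the $\xi_j$ are independent with density $q$. Expanding the product measure in $\epsilon$ gives

$$q_u=\phi+\epsilon\sum_j(\phi-b_{u_j})+\epsilon^2e_u,\qquad|e_u(x)|\le C_Re^{-x^2/4}, \tag{24}$$

uniformly in $u$. Indeed, $e_u$ is a finite combination, with bounded coefficients, of gaussian densities with variances in $[1/4,1]$ and means at most $R\sqrt m$ in absolute value. Also $q_u\le(1+\epsilon)^m\phi$. Thus every $q_u$ belongs to $\mathcal N$ when $\epsilon$ is small.

Fix $U^*\in\mathcal H$ and let $u^*$ be one of its rows. Apply (23) with $f=q_u$ and $\tilde f=q_{u^*}$. Below, $o_R(1)$ denotes a quantity depending only on $R,m,c$ that tends to zero as $R\to\infty$.

For $s\le1/2$ we have $(q_u+q_{u^*})*\phi_{2s}\le2e^{-x^2/4}$. By (9) and (24),

$$\lambda_T(q_u,s)-\lambda_T(q_{u^*},s)\le42c\,\epsilon\sum_j\int b_{u_j^*}(x)e^{-x^2/4}dx+C_R\epsilon^2=\epsilon\,o_R(1)+C_R\epsilon^2,$$

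because every $u_j^*$ is nonzero.

In the integral in (23) we may replace $x^2+\gamma$ by $(x^2+\gamma)/R^2$. Jensen's inequality gives

$$\int\log\frac{x^2+\gamma}{R^2}\,b_\alpha(x)\,dx\le\log\Big(\alpha^2+\frac{1+\gamma_0}{R^2}\Big).$$

For fixed $\alpha\ne0$, the same integral is at least $\int\log(x^2/R^2)\,b_\alpha(x)\,dx$, which tends to $\log\alpha^2$ as $R\to\infty$.

Substitute these bounds and (24) into (23), and sum over rows. For every $U$ with unit rows,

$$\sum_i\{J_T(q_{u_i})-J_T(q_{u_i^*})\}\le\epsilon\{H_R(U)-H^*+o_R(1)+C_R\epsilon\}, \tag{25}$$

where

$$H_R(U)=\sum_{i,j}\log\Big(u_{ij}^2+\frac{1+\gamma_0}{R^2}\Big),\qquad H^*=\sum_{i,j}\log(u_{ij}^*)^2.$$

**Step 3: making the sources admissible.** Replace $q$ by $\bar q(x)=vq(vx)$, which has variance one. By (12), this adds $\log v$ to every $J_T(q_u)$, so (25) is unchanged.

Fix a smooth, compactly supported density $f_+$ with mean zero, variance one and positive third moment. Give source $j$ the density

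$$f_j=(1-j\theta)\bar q+j\theta f_+.$$

For small $\theta>0$ these densities are smooth, positive and log-concave, and they satisfy (2).

As $\theta\to0$, the joint law converges in total variation and in $d_1$. Its projections therefore do so uniformly in $u$, and their densities remain uniformly bounded. By (9), (16) and (22), we can fix $\theta$ so small that $J_T(f_u)$ differs from its value at $\theta=0$ by at most $\epsilon^2$, uniformly in $u$ and $T\in\mathbb T$.

Now apply (10) with $U^*$ on the right. After enlarging $C_R$, the matrix $U=\widehat U_T$ eventually satisfies, almost surely,

$$\log|\det U|+\epsilon\{H_R(U)-H^*+o_R(1)+C_R\epsilon\}\ge0. \tag{26}$$

Choose $\epsilon=\epsilon(R)$ small enough for the preceding steps and so that $(1+C_R)\epsilon\le1/R$. Consider any sequence of matrices with unit rows satisfying (26) as $R\to\infty$.

The expression in braces is bounded above, so $|\det U|\to1$. By the equality case of Hadamard's inequality, every limit point is orthogonal. The expression in braces is also nonnegative, since $|\det U|\le1$. So every limit point has $\prod u_{ij}^2\ge e^{H^*}$ and belongs to $\mathcal H$.

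By compactness, for one sufficiently large $R$ all solutions of (26) lie within $\delta$ of $\mathcal H$. This proves the first assertion. The second follows from continuity of $AE$ at normalized Hadamard matrices. □

## Appendix E: Proof of Theorem 3.2 in Section 3

*Proof.* Put $c_T=\log(\sqrt{2\pi}\,T\sigma_T)$. By (8) and Theorem 4.2(i),

$$\ell_T(u,t)+c_T\to\log t-K(f_u,t)$$

locally uniformly. This gives the limit $L_\infty$, which is continuous by (16).

For fixed $t_1\le1$, (20), (12), (19) and (8) give $\ell_T(u,t)+c_T\le\log t_1+o(1)$ uniformly in $u$ and $t\le t_1$. Similarly, (21) gives $\ell_T(u,t)+c_T\le C-\frac12\log t$ for $t\ge1$. Since also $\log|\det U|\le0$, an approximate MLE eventually stays in a compact set of nonsingular matrices. Its limit points therefore maximize $L_\infty$.

Suppose now that the sources are symmetric. Taking $r=r_0$ in (5) gives $L_\infty\le L_C$.

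For fixed row directions, $L_C$ attains its maximum over the row lengths. At that maximum each $Y=w_j'X$ satisfies $E\{Y^2/r_0(Y)\}=1$, and hence $E\{1/r_0(Y)\}=1$. This is a case of the identity of Kent, Tyler and Vardi (1994). Symmetry gives $E\{Y/r_0(Y)\}=0$.

It follows that $E\{r(Y)/r_0(Y)\}=1$ for every $r\in\mathcal R$. By Jensen's inequality, $K(Y)=E\log r_0(Y)$. Thus $L_\infty=L_C$ whenever the row lengths are optimal for $L_C$. Together with $L_\infty\le L_C$, this shows that the two functions have the same supremum and the same maximizers. □

## Appendix F: Proof of Theorem 3.3 in Section 3

*Proof.* Let $B_j$ equal $-1/3$ with probability $0.9$ and $3$ with probability $0.1$. It has mean zero, variance one and third moment $8/3$. Let $V_j$ have a smooth symmetric density supported in $[-2,2]$ with variance one. Take all these variables independent, and for $0<\delta\le1/36$ put

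$$s_j=\sqrt{1-\delta^2/j^2}\,B_j+(\delta/j)V_j.$$

These sources are admissible. They satisfy $|s_j-B_j|\le3\delta$ and $1/4\le|s_j|\le4$. The constants below do not depend on $\delta$.

We first bound the likelihood near the true directions. By (14) with $\omega=r_0$ and $\eta=1$, every $g\in\mathcal G_T$ with $T\in\mathbb T$ satisfies $g(y)\le C/(1+y^2)$. Hence $tg(tz)\le C/|z|$ for all $t>0$.

If $u$ is within $1/(24\sqrt m)$ of a signed coordinate vector, then $|u'S|\ge1/4-1/6=1/12$. Therefore $L_T(W)\le C_1$ whenever the row normalization of $W$ is within $1/(24\sqrt m)$ of $\mathcal P$.

Next let $W_\delta$ map $S$ to $((s_1-s_2)/\delta,s_2,\dots,s_m)'$. Its determinant is $1/\delta$. The first output is within $6$ of zero with probability $0.82$, and otherwise it is within $6$ of $\pm10/(3\delta)$.

Put $a=(1-\sup_T\sigma_T^2)/2$. Let $\nu_T$ have mass $a$ at a knot nearest zero and mass $a\delta^2/25$ at a knot nearest each of $\pm10/(3\delta)$. Then

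$$M(\nu_T)\to\operatorname{diag}\{a(1+2\delta^2/25),\ 8a/9\}.$$

By Step 3 of Appendix B, for large $T$ some $g\in\mathcal G_T$ satisfies $g\ge\nu_T*\phi_{\sigma_T}$.

Use this $g$ for every output. Since $\phi_{\sigma_T}(7)$ is bounded below on $\mathbb T$, the strong law gives

$$\liminf_{T\in\mathbb T}L_T(W_\delta)\ge\log(1/\delta)+0.18\log\delta^2-C_2=0.64\log(1/\delta)-C_2.$$

Choose $\delta$ so that the right side exceeds $C_1+1$. Then every approximate MLE eventually satisfies $\operatorname{dist}(\widehat U_T,\mathcal P)\ge1/(24\sqrt m)$ along $\mathbb T$, almost surely. □
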